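# Packing numbers and list sizes for multiplex matched filters with bad channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many candidates are needed to locate a noisy $m$-vertex template in an $n$-vertex multiplex background when an unknown $g$ of the $c$ channels follow the model of Pantazis et al. and the rest are arbitrary. The good channels have dense Erdős–Rényi sources and known edge correlation $\rho\to0$, and $\log n\ll m\le n$. We allow $o(m)$ misplaced vertices and unlimited computation. Put $\tau=4\log n/(m\rho^2)$.

Suppose the bad channels may depend on the good ones. For fixed $c$ and $g$, and $\tau$ tending to a non-integer below $g$, the optimal list size is exactly the largest number of $g$-subsets of the channels with pairwise intersections smaller than $\tau$. When $c\to\infty$, $c=o(m\log n)$, and $g$ and $\tau$ are proportional to $c$, the sharp thresholds are $g-(c-g)=\tau$ for one candidate and $g=\sqrt{c\tau}$ for a bounded list. If instead the bad channels are independent of the good ones, $m\rho^2\to\infty$ and $c=o(m^2\rho^2)$, then $\lfloor c/g\rfloor$ candidates suffice once $g\ge(1+\epsilon)\tau$.

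***Keywords:*** multiplex graphs, matched filters, list decoding, packing designs, Johnson bound

## 1 Introduction and Background

The channels of a multiplex network often come from different sources, and some may be unreliable. Pantazis, Sussman, Park, Li, Priebe and Lyzinski [1], building on [2], search for a noisy template by adding the graph matching scores of all channels and reporting a ranked list of candidates. Their Theorem 1 has $c_1$ channels with positive correlation $\rho$, another $c_2$ with negative correlation, and the rest with none. In its strongest form, its condition for matchability is

$$c_1-c_2\ \ge\ C\sqrt{c\tau},\qquad \tau:=\frac{4\log n}{m\rho^2},\tag{1}$$

for a constant $C$. They leave globally dependent errors as an open direction.

We determine how far such a guarantee can be pushed when $g$ channels are good and the others are arbitrary. The answer turns on whether the bad channels are independent of the good ones. Under the assumptions of Section 1.1, and allowing $o(m)$ misplaced vertices, we prove the following.

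| | Independent bad channels | Dependent bad channels |
|---|---|---|
| Least list size | $\lfloor c/g\rfloor$ | a packing number |
| Threshold for one candidate | $g=\max(c/2,\tau)$ | $g-(c-g)=\tau$ |
| Threshold for a bounded list | $g=\tau$ | $g=\sqrt{c\tau}$ |

In the first row, $c$ and $g$ are fixed and $\tau$ tends to a non-integer below $g$. In the other rows, $c\to\infty$ and both $g/c$ and $\tau/c$ have limits in $(0,1)$. There we need $c=o(\log n)$ in the left column and $c=o(m\log n)$ in the right.

Condition (1) asks for a margin of good channels over opposing ones, and it contains the scale $\sqrt{c\tau}$. Under independence, a list of $\lfloor c/g\rfloor$ candidates removes both requirements. Under dependence, each reappears as a sharp threshold for every method. The two thresholds have the form of the Singleton and Johnson bounds of coding theory [3, 4].

We claim no novelty for $\tau$ itself. For one uncorrupted Gaussian channel with $m=n$, the value $\tau=1$ is the threshold of Ganassali [5] and of Wu, Xu and Yu [6, 7], who also treat Erdős–Rényi graphs. Shiu, Cheng and Wang [8] give a sharp threshold for noiseless monoplex templates. Ameen and Hajek [9] study graph matching with corrupted vertices. For learning with lists from mostly untrusted data, see Charikar, Steinhardt and Valiant [10].

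The closest precedent for our lower bound is Steinhardt's work on semi-random planted clique [11]. He plants cliques along a design and shows that each could be the true one, which locates the threshold within a factor $\sqrt{\log n}$. We borrow that strategy, along with the use of small intersections for the upper bound. Our design lives on the channels and may have intersections up to the sharp threshold, which is why our bounds meet. Our second moment calculation adapts [6]; see also Huang and Yang [12] for partial alignments.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $E=\binom{[m]}2$, and $(n)_k$ is the falling factorial. A *matching* is an injection $\pi:[m]\to[n]$, and it also acts on pairs. The number of vertices on which two matchings disagree is $d(\pi,\pi')$. All limits are as $n\to\infty$, and $\epsilon\in(0,1/4)$ is fixed.

### 1.1 Good channels

We use the MS model of [1] with Erdős–Rényi sources. Fix $p\in(0,1/2]$, and let $s,q\in[0,1/2)$ depend on $n$. A *good channel* for $\pi$ is a pair $X=(A,B)$ of $0/1$ adjacency arrays drawn from its own source $W\sim\mathrm{ER}(n,p)$. The template $A$ is $(W(\pi e))_{e\in E}$ with each entry flipped with probability $s$. The background $B$ is $W$ with each entry flipped with probability $q$. All flips are independent.

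The edge densities $p_A,p_B$ lie in $[p,1/2]$. Hence the standardized entries

$$x(a)=\frac{a-p_A}{\sqrt{p_A(1-p_A)}},\qquad y(b)=\frac{b-p_B}{\sqrt{p_B(1-p_B)}}$$

are at most $p^{-1/2}$ in absolute value. Let $\rho\asymp(1-2s)(1-2q)$ be the correlation of $A(e)$ and $B(\pi e)$. Let $Q$ be the law with the same edge densities and all entries independent. A good channel has density

$$\prod_{e\in E}\ell\big(A(e),B(\pi e)\big),\qquad \ell(a,b):=1+\rho\,x(a)y(b),\tag{2}$$

with respect to $Q$. The proofs use only this description.

**Throughout, we assume that $m\le n$, $m/\log n\to\infty$ and $\rho\to0$.** The second assumption is implied by the hypotheses of Theorem 1 of [1]. The third follows from the second whenever $\tau\ge1$.

### 1.2 Bad channels and lists

An instance has an unknown matching $\pi_0$ and an unknown set $S_0\subseteq[c]$ of size $g\ge1$. The channels $X_{S_0}=(X_i)_{i\in S_0}$ are independent good channels for $\pi_0$. We consider two models for the rest.

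i. (*Dependent bad channels, DB*) They have an arbitrary joint law, which may depend on $\pi_0$, $S_0$ and $X_{S_0}$.

ii. (*Independent bad channels, IB*) They have an arbitrary joint law, which may depend on $\pi_0$ and $S_0$, and they are independent of $X_{S_0}$.

The uncorrelated and negatively correlated channels of [1] are special cases of IB.

**Definition 1.1.** A *procedure of list size $L$* sees the channels, knows $g,p,s,q$, and returns at most $L$ matchings. It is *almost exact* if there is $k=o(m)$ such that, with probability $1-o(1)$ uniformly over instances, some returned $\pi$ has $d(\pi,\pi_0)\le k$. It is *exact* if this holds with $k=0$.

**Definition 1.2.** For real $r\ge0$, the *packing number* $D(c,g,r)$ is the greatest length of a sequence of $g$-subsets of $[c]$ in which any two terms share at most $r$ elements. It is infinite exactly when $r\ge g$.

## 2 List Matched Filters

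For $K\subseteq[m]$, let $E_K$ be the set of pairs meeting $K$. For $R\subseteq[c]$, put

$$\Lambda_R^\pi(K)=\prod_{i\in R}\prod_{e\in E_K}\ell\big(A_i(e),B_i(\pi e)\big).$$

Every factor is positive for large $n$, and empty products equal $1$.

> **Algorithm 1: List matched filter**
>
> **Input:** the channels, an integer $t\le g$, and a tolerance $k_0$.
>
> 1. For each $t$-set $T\subseteq[c]$, find $\hat\pi_T$ maximizing $\Lambda_T^\pi([m])$.
> 2. Call a $g$-set $S$ *coherent* if $d(\hat\pi_T,\hat\pi_{T'})\le2k_0$ for all $t$-sets $T,T'\subseteq S$.
> 3. Choose a maximal family of coherent sets with pairwise intersections smaller than $t$.
>
> **Output:** one $\hat\pi_T$ with $T\subseteq S$ for each chosen $S$.

**Remark 1.** Step 1 optimizes a matched filter objective of the kind used in [1]. Indeed,
$$\log\ell(a,b)=\log\ell(a,0)+b\log\frac{\ell(a,1)}{\ell(a,0)},$$
and the coefficient of $b$ is positive for $a=1$ and negative for $a=0$. This is their padding with weight $1$ on template edges and a weight $-w$ on non-edges. For $p=1/2$ it is centered padding.

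### 2.1 Likelihoods of true and false matchings

Let $J_K=\rho^2|E_K|/2$. If $|K|=k$, then $|E_K|=k(m-\frac{k+1}2)$. So $J_K/k$ decreases in $k$, and

$$\tau J_K=\Big(2-\frac{k+1}m\Big)k\log n\ \ge\ \Big(1-\frac1m\Big)k\log n.\tag{3}$$

For fixed $\eta\in(0,1)$, every $R\subseteq S_0$ and every $z\ge0$,

$$\mathbb P\Big(\Lambda_R^{\pi_0}(K)<e^{(1-\eta)|R|J_K-z}\Big)\le\exp\Big\{-\Big(\frac{\eta^2}4-o(1)\Big)|R|J_K-\frac{\eta z}2\Big\}.\tag{4}$$

If $\pi$ disagrees with $\pi_0$ exactly on $K$, then also

$$\mathbb E\,\Lambda_R^\pi(K)\le e^{o(1)|R|J_K}.\tag{5}$$

The $o(1)$ terms are uniform in $R,K,z,\pi$. Both bounds are proved in Appendix A.1.

### 2.2 DB model matchability

**The upper bound.** Suppose that $g>(1+\epsilon)\tau$ and $c=o(m\log n)$, and set $t=\lfloor(1+\epsilon)\tau\rfloor+1\le g$. Appendix A.2 gives $k_0=o(m)$ such that

$$\mathbb P\big(d(\hat\pi_T,\pi_0)\le k_0\text{ for all $t$-sets }T\subseteq S_0\big)\to1.\tag{6}$$

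It also shows that $k_0=0$ works when $c=o(\log n)$ and $m\le n^{1/10}$.

On this event $S_0$ is coherent. By maximality, it shares a $t$-set with some chosen $S$, and the output for that $S$ is within $3k_0$ of $\pi_0$. The list has at most $D(c,g,(1+\epsilon)\tau)$ members.

**The lower bound.** We plant one copy of the template for each set of a packing. Seen from the channels of any one copy, every other copy occupies too few channels to be noticed.

Let $\bar P_r$ be the law of $r$ good channels for a common uniformly random matching, which is not observed. Appendix A.3 shows that, uniformly in $1\le r\le(1-\epsilon)\tau$,

$$\mathrm{TV}(\bar P_r,Q^{\otimes r})\le n^{-1/2+o(1)}.\tag{7}$$

Take $g$-sets $S_1,\dots,S_M$ with $M\le n^{1/5}$ and pairwise intersections at most $(1-\epsilon)\tau$. Put $\eta=\epsilon/4$ and $h=\lfloor\eta p/\rho\rfloor$, so that $h\to\infty$. We define a law $\mathbb H$ as follows.

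Draw independent uniform matchings $\pi_1,\dots,\pi_M$ and independent templates $A_i\sim\mathrm{ER}(m,p_A)$ for $i\in[c]$. For each background pair $f$, let

$$u_i(f)=\rho\sum_{j:\ i\in S_j,\ f\in\pi_j(E)}x\big(A_i(\pi_j^{-1}f)\big)\tag{8}$$

if the sum has at most $h$ terms, and let $u_i(f)=0$ otherwise. Then draw the entries $B_i(f)$ independently, with density $1+u_i(f)y(\cdot)$ relative to $\mathrm{Bernoulli}(p_B)$. This is a density because $y$ is centered and $|u_i(f)y|\le\eta$.

Let $P_*$ be the joint law of a uniform matching and $g$ good channels for it. Appendix A.4 deduces from (7) that, for large $n$ and every $j$,

$$\mathrm{TV}\big(\mathrm{Law}_{\mathbb H}(\pi_j,X_{S_j}),\,P_*\big)\le\tfrac12n^{-1/4}.\tag{9}$$

Now build a random DB instance. Choose $j\in[M]$ uniformly, set $S_0=S_j$, and draw $(\pi_0,X_{S_0})$ from $P_*$. Draw the other channels from their conditional law under $\mathbb H$, given that $(\pi_j,X_{S_j})$ takes this value. For each $j$, the law of $(\pi_0,X)$ is then within $\frac12n^{-1/4}$ of $\mathrm{Law}_{\mathbb H}(\pi_j,X)$ in total variation.

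Two independent uniform matchings agree on at least $k$ vertices with probability at most $\binom mk/(n)_k\le1/k!$. So under $\mathbb H$, all the distances $d(\pi_j,\pi_{j'})$ with $j\ne j'$ exceed $2m/3$, except with probability at most $M^2/\lceil m/3\rceil!=n^{-\omega(1)}$. A list of size $L$ then comes within $m/3$ of at most $L$ of the $\pi_j$. Averaging over $j$ shows that, on our random instance, every procedure of list size $L$ satisfies

$$\mathbb P\big(\text{some returned }\pi\text{ has }d(\pi,\pi_0)\le m/3\big)\le\frac LM+n^{-1/4}.\tag{10}$$

This holds for randomized procedures too. Together, the two bounds give our main result.

**Theorem 1.** *Consider the DB model under the assumptions of Section 1.1.*

*i. If $g>(1+\epsilon)\tau$ and $c=o(m\log n)$, there is an almost exact procedure of list size $D(c,g,(1+\epsilon)\tau)$. It can be taken exact if $c=o(\log n)$ and $m\le n^{1/10}$.*

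*ii. For large $n$ and any $1\le g\le c$, there is a random instance on which every procedure of list size $L$ satisfies (10) with*
$$M=\min\big\{D(c,g,(1-\epsilon)\tau),\ \lfloor n^{1/5}\rfloor\big\}.$$

#### 2.2.1 When a majority is not enough

Suppose that $c\to\infty$, $g/c\to\gamma\in(0,1)$ and $\tau/c\to\theta\in(0,\infty)$. For fixed $L\ge1$, put $a=\lfloor(L+1)\gamma\rfloor$ and

$$\psi_L(\gamma)=\frac{a\,\big(2(L+1)\gamma-a-1\big)}{L(L+1)}.$$

Then $\psi_1(\gamma)=\max(2\gamma-1,0)$, and $\psi_L(\gamma)\to\gamma^2$ as $L\to\infty$.

We use Johnson's counting argument [4]. Given $L+1$ sets of size $g$, let $d_i$ be the number that contain channel $i$. Since $(d_i-a)(d_i-a-1)\ge0$,

$$\sum_{j\ne j'}|S_j\cap S_{j'}|=\sum_id_i(d_i-1)\ge2a(L+1)g-a(a+1)c.$$

Hence two of the sets share at least $(\psi_L(\gamma)-o(1))c$ channels.

This bound is attained. Independently for each channel, choose a size in $\{a,a+1\}$ with mean $(L+1)\gamma$, and put the channel in that many of the $L+1$ sets, chosen uniformly. With high probability, all sets have size $(\gamma+o(1))c$ and all intersections have size $(\psi_L(\gamma)+o(1))c$. Changing $o(c)$ elements makes every size exactly $g$.

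Finally, suppose that $\theta>\gamma^2$, and choose $\epsilon,\xi>0$ with $(1-\epsilon)\theta>\gamma^2+\xi$. By Hoeffding's inequality for sampling without replacement [13], two independent uniform $g$-sets share more than $g^2/c+\xi c$ elements with probability at most $e^{-2\xi^2c}$. A union bound gives $D(c,g,(1-\epsilon)\tau)\ge\lfloor e^{\xi^2c}\rfloor$ for large $n$.

Applying Theorem 1 with $\epsilon$ small enough gives the threshold for each fixed list size.

**Corollary 1.** *In this regime, assume also that $c=o(m\log n)$, and consider the DB model.*

*i. An almost exact procedure of list size $L$ exists if $\theta<\psi_L(\gamma)$, and none exists if $\theta>\psi_L(\gamma)$.*

*ii. If $\theta<\gamma^2$, a bounded list suffices. If $\theta>\gamma^2$, there is $\delta>0$ such that every almost exact procedure has list size at least $(1-o(1))\min\{e^{\delta c},n^{1/5}\}$.*

For a single candidate, then, each dependent bad channel cancels one good channel.

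### 2.3 IB model matchability

The construction above places decoys where the good channels happen to support them. Independent bad channels cannot aim in this way. They might still favor so many matchings that one finds support by chance, so we reject any candidate that can be explained like that. The rule is in the spirit of decoders for arbitrarily varying channels [14].

Assume that $g\ge(1+\epsilon)\tau$, $m\rho^2\to\infty$ and $c=o(m^2\rho^2)$. Choose an integer $k_0=o(m)$ with

$$\frac c{k_0+1}+\log\frac{2em}{k_0+1}=o(m\rho^2).\tag{11}$$

This holds if $k_0/m\to0$ slowly enough. If $c+\log m=o(m\rho^2)$, we take $k_0=0$.

Put $\eta=\epsilon/10$ and

$$Z_R(\pi,K)=\sum_{\pi':\ \pi'=\pi\text{ off }K}\Lambda_R^{\pi'}(K).$$

Call $(\pi,S)$ *credible* if $|S|=g$ and

$$\Lambda_S^\pi(K)\ge e^{\eta|S\setminus R|J_K}Z_R(\pi,K)\quad\text{for all }R\subsetneq S\text{ and all }K\text{ with }|K|>k_0.\tag{12}$$

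Appendix A.5 shows that, uniformly over IB instances,

$$\mathbb P\big((\pi_0,S_0)\text{ is credible}\big)\to1,\tag{13}$$

$$\mathbb P\big(\text{every credible }(\pi,S)\text{ with }S\cap S_0\ne\emptyset\text{ has }d(\pi,\pi_0)\le k_0\big)\to1.\tag{14}$$

Choose a maximal family of credible pairs with disjoint channel sets, and return their matchings. There are at most $\lfloor c/g\rfloor$ of them. On the event in (13), one of the chosen sets meets $S_0$. On the event in (14), its matching is within $k_0$ of $\pi_0$.

For the converse, run the construction of Section 2.2 with disjoint sets $S_j$. If $g\le(1-\epsilon)\tau$, we may instead take all the $S_j$ equal. In both cases, the channels outside $S_j$ are independent of $(\pi_j,X_{S_j})$ under $\mathbb H$, so the resulting instance is IB. This establishes the following.

**Theorem 2.** *Consider the IB model under the assumptions of Section 1.1.*

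*i. If $g\ge(1+\epsilon)\tau$, $m\rho^2\to\infty$ and $c=o(m^2\rho^2)$, there is an almost exact procedure of list size $\lfloor c/g\rfloor$. It can be taken exact if $c+\log m=o(m\rho^2)$.*

*ii. For large $n$ and any $1\le g\le c$, there is a random instance on which every procedure of list size $L$ satisfies (10) with $M=\min\{\lfloor c/g\rfloor,\lfloor n^{1/5}\rfloor\}$. If $g\le(1-\epsilon)\tau$, one may take $M=\lfloor n^{1/5}\rfloor$.*

## 3 Examples

Let $c$ and $g$ be fixed, and let $\tau\to\tau_0$, a non-integer in $(0,g)$. For small $\epsilon$ and large $n$, the two packing numbers in Theorem 1 coincide. Also $m\rho^2\asymp\log n$, so Theorem 2 applies.

**Corollary 2.** *In this setting, the least list size of an almost exact procedure is exactly $D(c,g,\tau_0)$ in the DB model and exactly $\lfloor c/g\rfloor$ in the IB model.*

Take $1<\tau_0<2$, so that two uncorrupted channels locate the template and one does not.

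| Channels $c$ | Good channels $g$ | IB list size | DB list size | Optimal packing |
|---|---|---|---|---|
| 3 | 2 | 1 | 3 | edges of a triangle |
| 5 | 3 | 1 | 2 | two triples sharing a point |
| 7 | 3 | 2 | 7 | Fano plane |
| 9 | 3 | 3 | 12 | affine plane of order 3 |

In this range no pair of channels lies in two sets of the packing. So $D\le\binom c2/\binom g2$, with equality exactly when there is a Steiner system $S(2,g,c)$. In particular, for $\nu\ge2$, $c=\nu^2+\nu+1$ and $g=\nu+1$, the optimal DB list size equals $c$ if and only if a projective plane of order $\nu$ exists.

## 4 Discussion

Against arbitrary dependent bad channels, the scale $\sqrt{c\tau}$ in (1) cannot be improved for bounded lists in the regime of Corollary 1. This holds whatever weights, padding or search method one uses. The obstruction $\mathbb H$ is simply a background with several noisy copies of the template, each visible in its own set of channels.

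Several questions remain. Our procedures use exhaustive search, and we make no claim about efficient ones. The lower bound stops at $n^{1/5}$ candidates, and we do not know whether superpolynomial lists are ever needed when $g>(1+\epsilon)\tau$ and $c=o(m\log n)$. Exact recovery is proved only under the extra size conditions stated in the theorems. Sparse sources and the ME model of [1] are not treated.

## A Appendix

This appendix proves the estimates used in Section 2. Throughout, $n$ is large.

### A.1 Proof of Eqs. (4) and (5)

Under $Q$, the variable $xy$ is bounded, with mean $0$ and variance $1$. For a matched pair of entries and a fixed real $\lambda$, Taylor expansion gives

$$\mathbb E\,\ell^\lambda=\mathbb E_Q(1+\rho xy)^{1+\lambda}=\exp\{(\lambda+\lambda^2+o(1))\rho^2/2\}.\tag{15}$$

The factors of $\Lambda_R^{\pi_0}(K)$ are independent. Markov's inequality for its power $\lambda=-\eta/2$ gives (4).

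For matchings $\pi,\pi'$, let $\sigma=\pi^{-1}\circ\pi'$. This is a partially defined injection of $[m]$, and it also acts on pairs. For $E'\subseteq E$,

$$\mathbb E_Q\prod_{e\in E'}\ell(A(e),B(\pi e))\,\ell(A(e),B(\pi'e))=\prod_O\big(1+\rho^{2|O|}\big),\tag{16}$$

where $O$ runs over the cycles of $\sigma$ on pairs that lie in $E'$. To see this, regard the entries as nodes and the factors as edges of a multigraph, which has maximum degree two. A term in the expanded product has mean zero unless each entry in it occurs twice. The surviving terms are thus the unions of cycles. The cycle belonging to $O$ has $2|O|$ edges and contributes $\rho^{2|O|}$.

Now let $\pi$ disagree with $\pi_0$ exactly on $K$, and write the mean of $\Lambda_{\{i\}}^\pi(K)$ using (2). The factors of (2) outside $E_K$ share no entry with any other factor and have mean one. What remains is (16) with $E'=E_K$.

A fixed pair in $E_K$ is a transposition inside $K$, so there are at most $|K|/2$ of them. There are at most $|E_K|/2$ longer cycles. The logarithm of the mean is therefore at most

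$$\tfrac12|K|\rho^2+\tfrac12|E_K|\rho^4\le\Big(\frac2{m-1}+\rho^2\Big)J_K.$$

Independence of the good channels gives (5). ∎

### A.2 Proof of Eq. (6)

Fix a $t$-set $T\subseteq S_0$ and a set $K$ of size $k\ge1$. If $\hat\pi_T$ disagrees with $\pi_0$ exactly on $K$, then $\Lambda_T^{\hat\pi_T}(K)\ge\Lambda_T^{\pi_0}(K)$. At most $n^k$ matchings have this disagreement set. Compare both sides with $e^{(1-\eta)tJ_K}$. By (4), (5) and Markov's inequality, the event has probability at most

$$e^{-(\eta^2/4-o(1))tJ_K}+n^ke^{-(1-\eta-o(1))tJ_K}.\tag{17}$$

First take $\eta=\epsilon/4$. By (3), $tJ_K\ge(1+\epsilon-o(1))k\log n$, so (17) is at most $2n^{-\epsilon^2k/100}$. Since $c=o(m\log n)$, we can choose $k_0=o(m)$ with $k_0\ge m/\log n$ and $c=o(k_0\log n)$. For $k>k_0$ we have $\binom mk\le(e\log n)^k$. The union bound over $T$ and $K$ is then at most

$$2^{c+1}\sum_{k>k_0}\big(e\log n\cdot n^{-\epsilon^2/100}\big)^k\to0.$$

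Now let $c=o(\log n)$ and $m\le n^{1/10}$. The argument just given covers all $k>m/\log n$. For smaller $k$, (3) gives $tJ_K\ge(2-o(1))(1+\epsilon)k\log n$. Take $\eta=0.45$, so that $\eta^2/2>0.1$ and $2(1-\eta)=1.1$. Then (17) is at most $2n^{-(1+\epsilon)k/10}$. There are at most $m^k\le n^{k/10}$ sets $K$ of size $k$, so the union bound is at most $2^{c+1}\sum_{k\ge1}n^{-\epsilon k/10}\to0$. ∎

### A.3 Proof of Eq. (7)

Put $\kappa=4\log n/m$, so that $\rho^2\le r\rho^2\le(1-\epsilon)\kappa$. For $F\subseteq[m]$, let $\Gamma^\pi(F)$ be the product of the factors in (2) over the $r$ channels and the pairs *inside* $F$. The density of $\bar P_r$ is $V=\mathbb E_\pi\Gamma^\pi([m])$.

**Truncation.** Let $\mathcal T_\pi$ be the event that $\Gamma^\pi(F)\le n^{(1-\epsilon/2)|F|}$ whenever $|F|>m/\log n$. Suppose the channels are good for $\pi$, and let $|F|=k$ and $\lambda=\epsilon/4$. By (15),

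$$\mathbb E\,\Gamma^\pi(F)^\lambda\le n^{(\lambda+\lambda^2+o(1))(1-\epsilon)k}.$$

So the constraint for $F$ fails with probability at most $n^{-\epsilon^2k/16}$. There are at most $(e\log n)^k$ sets of each size $k>m/\log n$, and $m/\log n\to\infty$. Hence $\mathcal T_\pi$ fails with probability $\delta_n=n^{-\omega(1)}$.

Let $\tilde V=\mathbb E_\pi[\Gamma^\pi([m])\mathbf 1_{\mathcal T_\pi}]$. Then $\tilde V\le V$ and $\mathbb E_Q\tilde V=1-\delta_n$, so

$$2\,\mathrm{TV}(\bar P_r,Q^{\otimes r})=\mathbb E_Q|V-1|\le\delta_n+\big(\mathbb E_Q\tilde V^2-1+2\delta_n\big)^{1/2}.$$

It remains to show that $\mathbb E_Q\tilde V^2\le1+n^{-1+o(1)}$.

**A fixed pair of matchings.** Expand $\tilde V^2$ as an average over independent $\pi,\pi'$. Let $N_v$ be the number of vertex cycles of length $v$ in $\sigma=\pi^{-1}\circ\pi'$, and let $F$ be the set of fixed points. Drop every truncation constraint except the one on $\Gamma^\pi(F)$.

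The factors inside $F$ have product $\Gamma^\pi(F)^2$ and share no entry with the other factors. Their truncated mean is at most $\Phi(N_1)$, where

$$\Phi(k)=\begin{cases}e^{\kappa\binom k2},&k\le m/\log n,\\ n^{(1-\epsilon/2)k},&k>m/\log n.\end{cases}$$

By (16), the other factors have mean $\prod_O(1+\rho^{2|O|})^r$, over the cycles of pairs not inside $F$. Both endpoints of a pair in $O$ lie on vertex cycles. Charge $O$ to the longer of these, breaking ties arbitrarily, and let $v\ge2$ be its length. Then $|O|\ge v$, unless $O$ consists of the antipodal pairs of that vertex cycle, in which case $|O|=v/2$.

At most $vm$ pairs meet a vertex cycle of length $v$. It is therefore charged at most $m$ cycles of the first kind and at most one of the second. The logarithm of their total contribution is at most

$$r(m\rho^{2v}+\rho^v)\le\rho^{v-2}\zeta,\qquad\zeta:=m\kappa^2+\kappa\le\frac{17\log^2n}m=o(\log n).$$

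The contribution itself is then at most $1+b_v$, where $b_v=\rho^{v-2}\zeta e^\zeta$. Thus

$$\mathbb E_Q\tilde V^2\le\mathbb E\Big[\Phi(N_1)\prod_{v\ge2}(1+b_v)^{N_v}\Big].$$

**Averaging over matchings.** Let $a_v\ge0$ be integers with $w=\sum_vva_v\le m$. Counting collections of disjoint cycles gives

$$\mathbb E\prod_v\binom{N_v}{a_v}=\frac{(m)_w}{(n)_w}\prod_v\frac1{v^{a_v}a_v!}\le\prod_v\frac{(m/n)^{va_v}}{a_v!}.$$

The left side vanishes for $w>m$. Since $\Phi\ge1$ and $\Phi(0)=\Phi(1)=1$, we have $\Phi(N_1)\le1+\sum_{k\ge2}\binom{N_1}k(\Phi(k)-1)$. Expanding each $(1+b_v)^{N_v}$ binomially now yields

$$\mathbb E_Q\tilde V^2\le\Big(1+\sum_{k\ge2}\frac{(m/n)^k}{k!}(\Phi(k)-1)\Big)\exp\Big\{\sum_{v\ge2}(m/n)^vb_v\Big\}.$$

We bound the three parts in turn.

- The exponent is at most $(m/n)^2\zeta e^\zeta/(1-\rho)\le n^{-1+o(1)}$.
- For $k\le m/\log n$, we have $\Phi(k)-1\le\kappa k^2e^{2k}$. These terms total $O(\kappa m^2/n^2)=O(\log n/n)$.
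- Each remaining term is at most $(e\log n\cdot n^{-\epsilon/2})^k$. These total $n^{-\omega(1)}$.

Hence $\mathbb E_Q\tilde V^2\le1+n^{-1+o(1)}$. ∎

### A.4 Proof of Eq. (9)

It suffices to treat the index $1$. For $U\subseteq[M]$ containing $1$, define $u_i^U$ by the rule (8) using only the indices in $U$. Let $H_U$ be the resulting law of $(\pi_1,X_{S_1})$. Then $H_{\{1\}}=P_*$, and $H_{[M]}$ is the law in (9). Since $M\le n^{1/5}$, it is enough to prove that, uniformly in $U$ and $j\notin U$,

$$\mathrm{TV}(H_{U\cup\{j\}},H_U)\le n^{-1/2+o(1)}.\tag{18}$$

Let $R=S_1\cap S_j$. If $R$ is empty, the two laws coincide. Otherwise $\tau\ge1$, so $\rho^2\le4\log n/m$.

Let $\mathcal G$ be the event that no background pair lies in more than $h$ of the sets $\pi_{j'}(E)$ with $j'\in U\cup\{j\}$. If $m>\sqrt n$, then $h\ge n^{1/4-o(1)}\ge M$, and $\mathcal G$ always holds. If $m\le\sqrt n$, each matching covers a given pair with probability at most $1/n$. Since $h\ge4$, we get $\mathbb P(\mathcal G^c)\le n^2(M/n)^4\le1/n$.

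Consider the following randomized map, whose input is a family of channels $(A_i,B_i')_{i\in R}$.

1. Draw the matchings indexed by $U$ and the channels in $S_1\setminus R$ as under $H_U$.
2. For $i\in R$, keep $A_i$ and compute $u_i^U$.
3. Independently for each $i\in R$ and each $f$, set $B_i(f)=B_i'(f)$ with probability $1-\eta$. Otherwise draw $B_i(f)$ from the density $1+u_i^U(f)y/\eta$, which is nonnegative because $|u_i^Uy|\le\eta$.
4. Output $(\pi_1,X_{S_1})$.

If the input has law $Q^{\otimes|R|}$, then given the templates and matchings, the $B_i(f)$ are independent with densities $1+u_i^U(f)y$. So the output has law $H_U$.

Suppose instead that the input consists of good channels for a uniform $\pi_j$, with $\rho$ replaced in (2) by $\rho'=\rho/(1-\eta)$. The $B_i(f)$ are again conditionally independent. For $i\in R$ and $f\in\pi_j(E)$, the density becomes

$$1+\Big(u_i^U(f)+\rho\,x\big(A_i(\pi_j^{-1}f)\big)\Big)y,$$

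and the other densities are unchanged. On $\mathcal G$, these are the densities that define $H_{U\cup\{j\}}$. So the output law is within $1/n$ of $H_{U\cup\{j\}}$.

Finally, $\eta=\epsilon/4$ gives $|R|\rho'^2\le(1-\epsilon/2)\,4\log n/m$. By (7), applied with $\rho'$ and $\epsilon/2$, the two input laws are within $n^{-1/2+o(1)}$ of each other. A randomized map cannot increase total variation, so (18) follows. ∎

### A.5 Proof of Eqs. (13) and (14)

By (11), $2^c\binom mk2^k=e^{o(km\rho^2)}$ uniformly in $k>k_0$. Also $J_K\ge|K|(m-1)\rho^2/4$ and $m\rho^2\to\infty$. So for every fixed $\delta>0$,

$$2^c\sum_{K:\,|K|>k_0}2^{|K|}e^{-\delta J_K}\to0.\tag{19}$$

**Proof of (13).** Fix $R\subsetneq S_0$ and a set $K$ of size $k>k_0$. Write $r=|R|$ and $J=J_K$. For $K'\subseteq K$, let $Y(K')$ be the sum of $\Lambda_R^\pi(K')$ over the matchings that disagree with $\pi_0$ exactly on $K'$. Cancelling common factors gives

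$$\frac{Z_R(\pi_0,K)}{\Lambda_R^{\pi_0}(K)}=\sum_{K'\subseteq K}\frac{Y(K')}{\Lambda_R^{\pi_0}(K')}.\tag{20}$$

By (4), (5) and Markov's inequality, each of the following bounds fails with probability at most $e^{-\eta^2J/5}$:

$$Y(K')\le n^{|K'|}e^{\eta rJ_{K'}+\eta J},\qquad\Lambda_R^{\pi_0}(K')\ge e^{(1-\eta)rJ_{K'}-\eta J},\qquad\Lambda_{S_0\setminus R}^{\pi_0}(K)\ge e^{(1-\eta)(g-r)J}.$$

By (19), with probability $1-o(1)$ they hold for all $R,K,K'$ at once. We work on this event.

Since $J_{K'}\ge|K'|J/k$, each term of (20) is at most

$$e^{2\eta J}\big(ne^{-(1-2\eta)rJ/k}\big)^{|K'|}\le e^{2\eta J}\max\big\{1,\ n^ke^{-(1-2\eta)rJ}\big\}.$$

From (3), $g\ge(1+\epsilon)\tau$ and $\eta=\epsilon/10$, we get $k\log n\le(1-5\eta)gJ$. So the maximum is at most $e^{(1-5\eta)(g-r)J}$. There are $2^k\le e^{\eta J}$ terms, and $g-r\ge1$, so (20) is at most $e^{(1-2\eta)(g-r)J}$. Therefore

$$\frac{\Lambda_{S_0}^{\pi_0}(K)}{Z_R(\pi_0,K)}\ge e^{(1-\eta)(g-r)J}\,e^{-(1-2\eta)(g-r)J}=e^{\eta(g-r)J},$$

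which is (12).

**Proof of (14).** Condition on the bad channels. In the IB model this leaves the law of the good channels unchanged. Fix a $g$-set $S$ meeting $S_0$ and a set $K$ with $|K|>k_0$, and put $R=S\setminus S_0\subsetneq S$.

Every $\pi$ that disagrees with $\pi_0$ exactly on $K$ has $Z_R(\pi,K)=Z_R(\pi_0,K)$, and this number is now deterministic. Summing over these $\pi$ and applying (5) to $S\cap S_0$ gives

$$\mathbb E\sum_\pi\Lambda_S^\pi(K)\le e^{\eta|S\cap S_0|J_K/2}\,Z_R(\pi_0,K).$$

If any such $(\pi,S)$ is credible, then by (12) the sum is at least $e^{\eta|S\cap S_0|J_K}Z_R(\pi_0,K)$. By Markov's inequality, this has probability at most $e^{-\eta J_K/2}$. A union bound over $S$ and $K$, using (19), proves (14). ∎
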